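# A CANONICAL INSTRUMENT FOR LONGITUDINAL SUFFICIENT DIMENSION REDUCTION WITHOUT LINEARITY OR CONVEXITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* The quadratic inference function (QIF) is known to yield a vector in the central subspace when its loss is convex, its minimizer is unique, and the covariates satisfy the linearity condition. We dispense with these three conditions by changing one factor in the QIF estimating equation. The covariate matrix in that factor is replaced by a canonical instrument, a least squares residual that is defined for every covariate distribution with two moments. Under moment conditions, and provided the scoring system is nonsingular, the scoring iterates started at zero lie in the central subspace. So does every root with nonsingular Jacobian, unless the subspace is a hyperplane. Both are estimated with strong consistency. This needs no correct link, covariate density, smoothness of the true regression, or knowledge of the structural dimension. In the normal linear model, with a nondegenerate instrument and a correct correlation structure, the estimator has the smallest worst-case asymptotic risk among estimators that are locally unbiased for the central subspace. This risk equals that of generalized least squares exactly when the linearity condition holds for all subspaces.

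*Key words and phrases:* Central subspace, correlation structure, efficiency bound, linearity condition, quadratic inference function.

## 1. Introduction

Sufficient dimension reduction replaces many predictors by a few linear combinations that carry all the information about the response. Their coefficients span the central subspace (Cook (1998)). A convenient route to this subspace goes back to Li and Duan (1989): fit a simple working model, and the fitted coefficient falls in the central subspace even when the model is wrong. The dimension of the subspace need not be known. The argument does need a convex loss and the linearity condition, which forces elliptical symmetry on a covariate vector when imposed on all subspaces (Eaton (1986)). Linearity holds approximately for most subspaces in high dimensions (Hall and Li (1993); Steinberger and Leeb (2018)), but for a given distribution and subspace the bias remains.

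Methods that avoid linearity fall mainly into two groups. The first searches over subspaces of a given dimension, and includes Xia et al. (2002), Fukumizu, Bach, and Jordan (2009), Li and Dong (2009), and Ma and Zhu (2012). These methods solve nonconvex problems and impose regularity or parametric conditions on conditional expectations. The second group works through the covariate density, either by reweighting (Ruud (1986); Cook and Nachtsheim (1994); Yuan et al. (2023)) or by using its score (Stoker (1986); Babichev and Bach (2018); Tian (2026)). Within this group, Newey and Stoker (1993) found the best weight for an average derivative under elliptical symmetry, and combined several weights for other distributions when the form of the index model is known.

For longitudinal data, Li and Yin (2009) run least squares visit by visit, and Xu et al. (2016) extend the semiparametric approach. Bi and Qu (2015) keep the simplicity of a working model and bring in the within-subject correlation through the quadratic inference function (QIF; Qu, Lindsay, and Li (2000)). Their Theorem 1 places the population minimizer in the central subspace and asserts strong consistency. It assumes linearity, convexity of the loss, and uniqueness of the minimizer.

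In this paper, we obtain both conclusions without these assumptions. We project the covariate matrix onto the space of all instruments that preserve every possible central subspace, and put the projection into the QIF estimating equation. It is estimated by ridge regression, without estimating a density or a score. When linearity holds for all subspaces, the population equation is the ordinary one. Our results concern the roots and scoring iterates of this equation. An example shows that, once convexity is dropped, the ordinary QIF need not have any global minimizer in the central subspace.

Theorem 1 gives membership and strong consistency under moment and nonsingularity conditions. Its statement about arbitrary roots excludes hyperplanes. Theorem 2 gives the root-$n$ rate under a misspecified identity link, for bounded data and sufficiently smooth conditional moments. Theorem 3 gives asymptotic normality when the working mean is correct. Theorem 4 finds, in the normal linear model, the exact cost of local unbiasedness for the central subspace, and shows that the proposed estimator pays no more than this. Linearity for all subspaces turns out to be the condition under which the cost is zero.

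Several ingredients have precedents. The projection is a matrix analogue of the Helmholtz decomposition, and divergence-free kernels appear in Narcowich and Ward (1994). Invariance of a dimension-reduction subspace under moment matrices was used by Cook and Li (2002). Our sample instrument is a balancing weight of the kind studied by Hirshberg and Wager (2021), whose approach we follow for Theorem 2. We are not aware of earlier work that uses this projection for dimension reduction, or that contains Theorem 1 or Theorem 4.

Section 2 reviews the QIF. Section 3 defines the instrument and states the results. Section 4 describes the computation, Section 5 gives three exact examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Quadratic Inference Function

Let $X=(X_1,\ldots,X_T)$ be a $p\times T$ covariate matrix with $p\ge2$, and let $Y$ be the vector of $T$ responses. We observe independent copies $(x_i,y_i)$, $i=1,\ldots,n$, with $p$ and $T$ fixed. Write $|\cdot|$ for the Euclidean or Frobenius norm, and assume throughout that $E|X|^2<\infty$.

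Choose a response transformation $h$, a working inverse link $\mu$, and linearly independent symmetric basis matrices $M_0=I_T,M_1,\ldots,M_{m-1}$. For a linear predictor $a\in\mathbb R^T$, let $D$ and $A$ be the diagonal matrices of link derivatives and working variances. Put

$$\psi_r(a,y)=DA^{-1/2}M_rA^{-1/2}\{h(y)-\mu(a)\},\qquad J_r(a,y)=DA^{-1/2}M_rA^{-1/2}D. \tag{2.1}$$

By the *identity link* we mean $\psi_r=M_r\{h(y)-a\}$ and $J_r=M_r$.

Let $g(b)$ stack the vectors $X\psi_r(X'b,Y)$. The population QIF is $Q(b)=(Eg)'\{\mathrm{Var}(g)\}^{-1}Eg$. The sample QIF is $n\bar g'\hat W^{-1}\bar g$, where $\bar g$ and $\hat W$ are the averages of $g$ and $gg'$. It takes values in $[0,n]$, so it cannot be convex on $\mathbb R^p$ unless it is constant. The usual scoring algorithm holds the weight fixed within a step. In the population it moves $b$ by

$$(G'W^{-1}G)^{-1}G'W^{-1}Eg, \tag{2.2}$$

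where $W=E(gg')$ and $G$ stacks the matrices $E(XJ_rX')$.

We now replace the leading factor $X$ by a square-integrable $p\times T$ matrix $Z=Z(X)$, called an instrument. With $\psi_r$ and $J_r$ evaluated at $(X'b,Y)$, define

$$g_r(b)=E(Z\psi_r),\qquad W_{rs}(b)=E(Z\psi_r\psi_s'X'),\qquad G_r(b)=E(ZJ_rX').$$

The *scoring system*, in unknowns $\xi_0,\ldots,\xi_{m-1},\delta\in\mathbb R^p$, is

$$\sum_sW_{rs}\xi_s+G_r\delta=g_r\quad(0\le r<m),\qquad \sum_rG_r\xi_r=0. \tag{2.3}$$

Let $\Gamma(b)$ be its coefficient matrix, and let $\mathcal O$ be the set where $\Gamma(b)$ is nonsingular. For $b\in\mathcal O$, denote the last block of the solution by $\delta(b)$. If $Z=CX$ for a constant nonsingular $C$, and $W$ is nonsingular, then $\delta(b)$ is the ordinary step (2.2).

The *iterates* are $b_{k+1}=b_k+\delta(b_k)$. A *root* is a point $\gamma\in\mathcal O$ with $\delta(\gamma)=0$. It is *regular* if $\delta$ is differentiable at $\gamma$ with nonsingular derivative. There may be many regular roots. Given estimates $\hat z_i$ of $Z(x_i)$, sample averages define $\hat g_r$, $\hat\Gamma$, $\hat\delta$ and $\hat b_k$ in the same way.

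We use the following condition.

**(C)** The functions $\psi_r$ and $J_r$ are continuous in $a$. On every compact set of values of $b$, the supremum of $|\psi_r|+(|\psi_r|^2+|J_r|)|X|$ is square integrable.

For the identity link, sixth moments of $X$ and $h(Y)$ suffice.

## 3. Sufficient Dimension Reduction without Linearity

In this section, we construct the instrument and its estimator. Write $P_{\mathcal A}$ for the orthogonal projection onto a subspace $\mathcal A\subseteq\mathbb R^p$. Let $\mathcal S$ be any subspace with $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$, and let $d=\dim\mathcal S$. The central subspace, when it exists, is the smallest such $\mathcal S$.

For centered matrix covariates, the linearity condition for $\mathcal A=\mathrm{Span}(B)$ has two forms.

**(L1)** $E(X\mid B'X)=CB'X$ for a constant matrix $C$.

**(L2)** Each entry of $E(X\mid B'X)$ is linear in the entries of $B'X$.

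If $\mathrm{vec}(X)$ is elliptical, then (L2) holds for all subspaces. So does (L1) if, in addition, the covariance is a Kronecker product of a time factor and a covariate factor. By *the linearity condition* we mean (L1). Section 5.1 shows that (L2) is not enough for the ordinary QIF.

Call a square-integrable vector $z(X)\in\mathbb R^p$ *valid for* $\mathcal A$ if $E(z\mid P_{\mathcal A}X)\in\mathcal A$ almost surely. A matrix is valid if its columns are. Let $\mathcal V$ be the space of vectors that are valid for every subspace. Equivalently, $z\in\mathcal V$ when $E\{z\,\phi(P_{\mathcal A}X)\}\in\mathcal A$ for every $\mathcal A$ and every bounded regression function $\phi$.

For $v\ne0$, let $N_v=I_p-vv'/|v|^2$. A *shear field* is a square-integrable vector of the form

$$v\,\phi(N_vX),$$

where $\phi$ is real valued. It points along $v$ and does not change when any column of $X$ moves along $v$. Let $\mathcal D$ be the closed linear span of all shear fields in $L^2$.

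The *canonical instrument* is the matrix $Z$ whose column $Z_t$ is the residual of $X_t$ after orthogonal projection onto $\mathcal D$. It depends only on the distribution of $X$. From now on $Z$ denotes this instrument unless stated otherwise, and

$$\Lambda=E(Z'Z)/p. \tag{3.1}$$

**Lemma 1.**

(a) *$\mathcal V=\mathcal D^\perp$. In particular, $Z$ is valid for every subspace.*

(b) *$E(ZMX')=\mathrm{tr}(M\Lambda)I_p$ for every constant $T\times T$ matrix $M$.*

(c) *If the law of $X$ dominates a positive multiple of Lebesgue measure on some open ball, then $\Lambda$ is positive definite.*

(d) *Suppose $EX=0$ and $\Sigma=\mathrm{Var}\{\mathrm{vec}(X)\}$ is positive definite. Put $\Sigma_0=E(XX')$, $\mathrm{vec}(\tilde Z)=\Sigma^{-1}\mathrm{vec}(X)$ and $\Theta=E(\tilde Z'\tilde Z)$. Then $\Sigma_0^{-1}X$ is valid for any subspace satisfying* (L1)*, and $\tilde Z$ is valid for any subspace satisfying* (L2)*. If* (L1) *holds for all subspaces, $Z=p\Sigma_0^{-1}X/\mathrm{tr}(\Sigma_0^{-1})$. If* (L2) *holds for all subspaces, $Z=p\tilde Z\Theta^{-1}$.*

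We estimate $Z$ by the residuals of a kernel ridge regression. Call a bounded, continuous, $p\times p$ matrix-valued positive semidefinite kernel $\kappa$ *admissible* if its reproducing kernel Hilbert space $\mathcal H$ is a dense subspace of $\mathcal D$ in $L^2$. One such kernel is

$$\kappa(x,\tilde x)=\det(U)^{-1/2}U^{-1},\qquad U=(1+|x-\tilde x|^2)I_p-(x-\tilde x)(x-\tilde x)'. \tag{3.2}$$

Let $K$ be the $np\times np$ matrix with blocks $\kappa(x_i,x_j)$. Let $\mathbf x_t\in\mathbb R^{np}$ stack the $t$th columns of $x_1,\ldots,x_n$. The stacked $t$th columns of $\hat z_1,\ldots,\hat z_n$ are

$$\hat{\mathbf z}_t=n\rho_n(K+n\rho_nI)^{-1}\mathbf x_t. \tag{3.3}$$

**Lemma 2.** *The kernel* (3.2) *is admissible for every law of $X$. For any admissible kernel,*

$$n^{-1}\sum_{i=1}^n|\hat z_i-Z(x_i)|^2\to0. \tag{3.4}$$

*The convergence is almost sure if $\rho_n\to0$ and $\rho_n\ge(\log n)^2/n$. It holds in probability if $\rho_n=1/n$.*

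Except in Theorem 2, we use an admissible kernel and the first choice of $\rho_n$.

### 3.1. Theoretical properties

The main result allows any functions $\psi_r$ and $J_r$, whether or not they have the form (2.1).

**Theorem 1.** *Assume* (C).

(a) *For every $b\in\mathcal O$, $\delta(b)\in\mathcal S+\mathrm{Span}(b)$.*

(b) *Suppose $\hat b_0\to b_0\in\mathcal S$ almost surely, for example $\hat b_0=b_0=0$. If $b_0,\ldots,b_{k-1}\in\mathcal O$, then $b_k\in\mathcal S$ and $\hat b_k\to b_k$ almost surely.*

(c) *If $d\ne p-1$, every regular root belongs to $\mathcal S$.*

(d) *Every regular root $\gamma$ is the center of a ball in which, almost surely, $\hat\delta$ has a root for all large $n$. Almost surely, every sequence of such roots converges to $\gamma$.*

*Part* (b) *also holds for any other instrument that is valid for $\mathcal S$ and has an estimator satisfying* (3.4) *almost surely.*

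Theorem 1 of Bi and Qu (2015) is thus strengthened in three stages. With the instrument $\Sigma_0^{-1}X$, part (b) shows that the iterates of the ordinary QIF need neither convexity nor uniqueness under (L1). With $\tilde Z$, condition (L2) suffices. Both instruments are estimated by inserting sample second moments. With the canonical instrument no linearity is needed, and part (c) makes the starting value irrelevant for regular roots.

Part (c) also applies to general losses. Take $m=1$, $J_0=I_T$ and $\psi_0=-\partial L/\partial a$ for a smooth loss $L(a,y)$, convex or not. If (C) holds, $\Lambda\ne0$ and $d\ne p-1$, then every zero of $E\{Z\,\partial L(X'b,Y)/\partial a\}$ with nonsingular Jacobian lies in $\mathcal S$.

For the identity link with $m=1$, nonsingularity means only $\Lambda\ne0$. The unique sample root is then

$$\tilde b=\Big(\sum_i\hat z_ix_i'\Big)^{-1}\sum_i\hat z_ih(y_i). \tag{3.5}$$

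It is also the first iterate from zero, so it converges to $E\{Zh(Y)\}/\mathrm{tr}(\Lambda)\in\mathcal S$ for every $d$.

**Corollary 1.** *For transformations $h_1,\ldots,h_s$, let $\hat\gamma_j\to\gamma_j\in\mathcal S$ be obtained from Theorem* 1(b)*, or from* (c) *and* (d)*. If the $\gamma_j$ span a space of dimension $d_0$, then the span of the $d_0$ leading eigenvectors of $\sum_j\hat\gamma_j\hat\gamma_j'$ converges almost surely to this subspace of $\mathcal S$.*

Smoothness of the true regression gives a rate, with no smoothness of the covariate distribution. Suppose $X$ lies in a known ball, and fix an integer $\nu>pT/2$. In the Sobolev space $H^\nu$ of $\mathbb R^p$-valued functions on that ball, take the closed span of the shear fields with $\phi$ of class $C^\nu$. We call the reproducing kernel of this subspace the *Sobolev kernel*.

**Theorem 2.** *Use the identity link, a bounded $h$, the Sobolev kernel and $\rho_n=1/n$. Suppose $E\{h(Y)\mid X\}$ and $E\{h(Y)h(Y)'\mid X\}$ are $C^\nu$ functions of $P_{\mathcal S}X$. Start at zero, or at* (3.5) *if $\Lambda\neq0$. If $b_0,\ldots,b_{k-1}\in\mathcal O$, then $\hat b_k\to b_k$ in probability and*

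$$\mathrm{dist}(\hat b_k,\mathcal S)=O_P(n^{-1/2}).$$

### 3.2. Efficiency

When the working mean is correct, estimating the instrument has no first-order effect, however slow the convergence in (3.4). Write $\delta(b)=\sum_rL_r(b)g_r(b)$, where the $L_r(b)$ are blocks of $\Gamma(b)^{-1}$.

**Theorem 3.** *Assume* (C) *and* (2.1)*, with $\mu$ of class $C^2$ and positive working variances of class $C^1$. Suppose $E\{h(Y)\mid X\}=\mu(X'\beta)$.*

(a) *Suppose $\beta\in\mathcal O$, $E\{|\psi_r(X'\beta,Y)|^2\mid X\}$ is bounded, and the supremum of $|\partial\psi_r/\partial a||X|$ over $b$ near $\beta$ is square integrable. Then $\beta$ is a regular root. Let $\hat\gamma$ be a sample root as in Theorem* 1(d)*, or one scoring step from a root-$n$ consistent estimator. Then*

$$\sqrt n(\hat\gamma-\beta)=n^{-1/2}\sum_i\sum_rL_r(\beta)Z(x_i)\psi_r(x_i'\beta,y_i)+o_P(1). \tag{3.6}$$

*Hence $\hat\gamma$ is asymptotically normal. If $Z=CX$ with $C$ nonsingular, and $W$ is nonsingular at $\beta$, the limit is that of the ordinary QIF.*

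(b) *For the identity link, suppose $\mathrm{Var}\{h(Y)\mid X\}=V$ is constant, and $V$ and $\Lambda$ are positive definite. Then the conditions of* (a) *hold, and the limiting covariance matrix has trace*

$$\frac{p}{c'\Omega^{-1}c},\qquad c_r=\mathrm{tr}(M_r\Lambda),\quad\Omega_{rs}=\mathrm{tr}(M_rVM_s\Lambda). \tag{3.7}$$

*Adding basis matrices never increases* (3.7)*. It equals $p/\mathrm{tr}(V^{-1}\Lambda)$ if and only if $V^{-1}\in\mathrm{Span}(M_0,\ldots,M_{m-1})$.*

The gain from modeling the correlation therefore survives the removal of linearity. We next ask whether another estimator could do better while remaining centered on the central subspace.

For a square-integrable $f(X)\in\mathbb R^T$, let $P_{n,f}$ be the law of the sample under

$$Y=n^{-1/2}f(X)+\varepsilon,\qquad\varepsilon\sim N(0,V)\text{ independent of }X,$$

where $V$ is positive definite. Call $\hat\gamma$ *locally unbiased for the central subspace* if, under every $P_{n,f}$, $\sqrt n\hat\gamma$ has a limit law with finite mean $\eta(f)$, and

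- $\eta(f)\in\mathcal A$ whenever $f$ is a function of $P_{\mathcal A}X$;
- $\eta(f)=b$ when $f(X)=X'b$.

The first requirement is the local form of the conclusion of Theorem 1. The second fixes the scale. The estimator need not be asymptotically linear, and it may use $V$ and the law of $X$.

**Theorem 4.**

(a) *If $\hat\gamma$ is locally unbiased for the central subspace, the limit $U_0$ of $\sqrt n\hat\gamma$ under $P_{n,0}$ satisfies*

$$E|U_0|^2\ge\frac{p}{\mathrm{tr}(V^{-1}\Lambda)}. \tag{3.8}$$

*In particular, if $\Lambda=0$, no such estimator has finite asymptotic risk.*

(b) *Suppose $E|X|^6<\infty$, $\Lambda$ is positive definite, and $V^{-1}\in\mathrm{Span}(M_0,\ldots,M_{m-1})$. With the identity link and $h(y)=y$, the estimator $\tilde b+\hat\delta(\tilde b)$ is locally unbiased for the central subspace and attains* (3.8).

(c) *Suppose $EX=0$ and $\Sigma$ is positive definite. The bound* (3.8) *is at least the generalized least squares risk $\mathrm{tr}[\{E(XV^{-1}X')\}^{-1}]$. Equality holds if and only if* (L1) *holds for all subspaces.*

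The bound is proved at $\beta=0$, and by (3.7) the estimator in (b) has the same asymptotic risk at every $\beta$. It therefore minimizes the worst-case asymptotic risk over the linear model among locally unbiased estimators.

## 4. Implementation

### 4.1. Algorithm

(i) Compute (3.3) with the kernel (3.2) and, for instance, $\rho_n=(\log n)^2/n$. This step uses only the covariates and is done once.

(ii) For each transformation $h_j$, compute the starting value (3.5).

(iii) Take a fixed number of steps using the sample version of (2.3), and call the result $\hat\gamma_j$.

(iv) Extract the leading eigenvectors of $\sum_j\hat\gamma_j\hat\gamma_j'$.

For the identity link with $\Lambda\ne0$, a singular system can be repaired by adding $\lambda I$ to the matrix $(W_{rs})$. Indeed, $G_r=c_rI_p$ with $c_0>0$, so for large $\lambda$ the Schur complement is $-\lambda^{-1}|c|^2I_p+O(\lambda^{-2})$. At a given $b$, the determinant is thus a nonzero polynomial in $\lambda$ and has finitely many zeros. The proof of Theorem 1 is unchanged by this modification.

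### 4.2. Implementation with missing responses

Suppose the covariates are complete, and let $O$ be the vector of indicators of observed responses. Theorem 1 applies to the response $(Y,O)$, with $\psi_r$ and $J_r$ built from the observed visits. It requires $(Y,O)\perp\!\!\!\perp X\mid P_{\mathcal S}X$. This holds when missingness depends only on the responses, including the unobserved ones.

## 5. Examples

All three examples use the identity link and $h(y)=y$.

### 5.1. Example 1: Normal covariates with changing covariance

Let $T=2$ and $m=1$. Take independent $X_1\sim N(0,I+C)$ and $X_2\sim N(0,I-C)$, where $C$ is symmetric with operator norm below one. Let $Y=(\beta'X_1,0)'+\varepsilon$ with independent standard normal noise. Condition (L2) holds, and the ordinary QIF has the unique minimizer $(I+C)\beta/2$. This is outside $\mathrm{Span}(\beta)$ unless $\beta$ is an eigenvector of $C$. By Lemma 1(d), $Z_1$ is a positive multiple of $(I+C)^{-1}X_1$, so (3.5) converges to a positive multiple of $\beta$.

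### 5.2. Example 2: Covariates on a triangle

Let $p=2$, and let the $X_t$ be independent and uniform on the triangle with vertices $(2,0)$ and $(-1,\pm\sqrt3)$. Its classical torsion function is proportional to

$$q(u)=(1+u_1)\{(2-u_1)^2-3u_2^2\}/6.$$

Since $q$ vanishes on the boundary, $v'\nabla q$ integrates to zero along each chord parallel to $v$. Thus $-\nabla q(X_t)\in\mathcal V$. Also $u+\nabla q=(\partial_2\chi,-\partial_1\chi)'$, where $\chi=u_1^2u_2/2-u_2^3/6$. The form $\chi$ is a linear combination of cubes $(a'u)^3$, and each cube contributes a shear field. Hence $Z_t=-\nabla q(X_t)$, where

$$-\nabla q(u)=\big(u_1-(u_1^2-u_2^2)/2,\;u_2+u_1u_2\big)'.$$

Integration gives $\Lambda=0.3I_T$ and $E(X_tX_t')=0.5I_2$. The bound (3.8) is therefore $5/3$ times the generalized least squares risk. If $E(Y_t\mid X)=u_2+u_2^2$ at $X_t=u$, the ordinary QIF with $m=1$ converges to $(-0.4,1)'$, whereas (3.5) converges to $(0,1)'$.

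### 5.3. Example 3: Global minimization without convexity

Let $p=T=2$, and let $X$ have independent rows $u'$ and $w'$. Here $u$ is standard normal, and $w$ has independent symmetric entries with variance 1 and fourth moment 17. Take $m=2$, let $M_1$ exchange the two visits, and let $Y=M_1u+\varepsilon$ with independent standard normal noise. The central subspace is the first coordinate axis, and (L1) holds for it. Recall that $Q(b)$ is the supremum of $(E\zeta)^2/\mathrm{Var}(\zeta)$ over

$$\zeta=\{u'(\lambda_1I+\lambda_2M_1)+w'(\lambda_3I+\lambda_4M_1)\}(Y-X'b).$$

At $b=(a,0)'$, take $\lambda=(-a,1,0,0)$. Then $\zeta$ has mean $s=2+2a^2$ and variance at most $2s^2+s$, so $Q(b)\ge2/5$.

At $b=(0,4)'$, put $\alpha_1=\lambda_3-4\lambda_2$ and $\alpha_2=4\lambda_3$. Then $E\zeta=-\alpha_1/2-15\alpha_2/8$. The terms $\alpha_1u'M_1w$ and $-\alpha_2|w|^2$ are uncorrelated with each other and with the rest of $\zeta$, so $\mathrm{Var}(\zeta)\ge2\alpha_1^2+32\alpha_2^2$. The Cauchy–Schwarz inequality gives $Q(b)\le1/4$. No point of the central subspace minimizes $Q$.

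## 6. Discussion

One projection of the covariates restores the link-free property of the QIF. The matrix $\Lambda$ measures how much information survives the projection, and Theorem 4 shows that no locally unbiased method retains more.

The method has limitations. The canonical instrument can vanish. For example, if $X$ has finite support, then $N_vX$ determines $X$ for almost every $v$, and so $\mathcal V=\{0\}$. In that case Theorem 1(b) is still available with a linear instrument, under (L1) or (L2) for $\mathcal S$. As with the ordinary QIF, the chosen transformations need not exhaust the central subspace. We claim no rate for a misspecified link without smoothness, and our optimality result is a worst-case statement for the linear model. Optimality at a given nonzero $\beta$, or for nonlinear links, is left open. Finally, (3.3) is a linear system of order $np$, which may need approximation in large studies.

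## Appendix

### A.1. Proof of Lemma 1

(a) A vector $z$ is orthogonal to $\mathcal D$ exactly when $E(v'z\mid N_vX)=0$ for all $v\ne0$. This is validity for every hyperplane. If $v\perp\mathcal A$, then $P_{\mathcal A}X$ is a function of $N_vX$, so it implies $E(v'z\mid P_{\mathcal A}X)=0$. Validity for every subspace follows.

(b) Let $z\in\mathcal V$ and $v\perp a$. Since $va'X_t$ is a shear field, $v'E(zX_t')a=0$. Every nonzero $a$ is therefore an eigenvector of $E(zX_t')$, and

$$E(zX_t')=k_tI_p,\qquad k_t=E(z'X_t)/p. \tag{A.1}$$

For $z=Z_s$, orthogonality gives $k_t=E(Z_s'Z_t)/p=\Lambda_{st}$. Summing against $M_{st}$ proves (b).

(c) Suppose the law of $X$ dominates $c_*$ times Lebesgue measure on a ball, and let $w\le1$ be the density of the latter measure with respect to the former. Take a smooth $q$ with compact support in the ball and $\int q=1$. For $a\in\mathbb R^T$, $a\neq0$, put $z=-w\sum_ta_t\nabla_tq$, where $\nabla_t$ is the gradient in the $t$th column. For bounded $\phi$,

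$$E\{v'z\,\phi(N_vX)\}=-c_*\int\partial_{va'}q(x)\,\phi(N_vx)\,dx=0,$$

because $\phi(N_vx)$ is constant along lines in the direction $va'$. Thus $z\in\mathcal V$. Integration by parts gives $E(z'Za)=E(z'Xa)=c_*p|a|^2>0$. Hence $a'\Lambda a=E|Za|^2/p>0$.

(d) Under (L1), $\Sigma_0B=CB'\Sigma_0B$. So $\Sigma_0^{-1}C=B(B'\Sigma_0B)^{-1}$, and $\Sigma_0^{-1}X$ is valid. Under (L2), the conditional mean is the best linear predictor. With $\mathbb B=I_T\otimes B$, this gives

$$E\{\mathrm{vec}(\tilde Z)\mid B'X\}=\mathbb B(\mathbb B'\Sigma\mathbb B)^{-1}\mathbb B'\mathrm{vec}(X),$$

so $\tilde Z$ is valid.

If the relevant condition holds for all subspaces, the proposed formula $Z^\dagger$ has columns in $\mathcal V$. Note that $\Theta_{st}$ is the trace of the $(s,t)$ block of $\Sigma^{-1}$. For $z\in\mathcal V$, (A.1) gives

$$E(z'\Sigma_0^{-1}X_t)=k_t\,\mathrm{tr}(\Sigma_0^{-1}),\qquad E(z'\tilde Z_s)=\sum_t\Theta_{st}k_t.$$

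In both cases $E(z'Z_t^\dagger)=pk_t=E(z'X_t)$. Thus $Z_t^\dagger$ is the projection of $X_t$ onto $\mathcal V$. ∎

### A.2. Proof of Lemma 2

*Admissibility.* Let $\omega=(v,\Xi,\theta)$ have independent components, with $v\in\mathbb R^p$ and $\Xi\in\mathbb R^{p\times T}$ standard normal and $\theta$ uniform on $[0,2\pi]$. Define the shear fields

$$\Phi_\omega(x)=\sqrt2\,v\cos\{|v|\,\mathrm{tr}(\Xi'N_vx)+\theta\}.$$

Since $|v|^2|N_v(x-\tilde x)|^2=v'(U-I)v$,

$$E_\omega\{\Phi_\omega(x)\Phi_\omega(\tilde x)'\}=E_v\{vv'e^{-v'(U-I)v/2}\}=\det(U)^{-1/2}U^{-1}.$$

The kernel is continuous, and is bounded because $U\succeq I$. Its space $\mathcal H$ consists of the fields $E_\omega\{a(\omega)\Phi_\omega\}$ with $a$ square integrable.

By Fubini's theorem, $z$ is orthogonal to $\mathcal H$ in $L^2$ exactly when $E\{z'\Phi_\omega(X)\}=0$ for almost every $\omega$. By continuity, this then holds for every $\omega$ with $v\ne0$. By uniqueness of Fourier transforms, it is equivalent to $E(v'z\mid N_vX)=0$ for all $v\neq0$. Thus $\mathcal H^\perp=\mathcal V$, which proves admissibility.

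*Convergence.* Fix $t$. Let $\mathcal E:\mathcal H\to\mathbb R^{np}$ evaluate a field at the sample points, so that $K=\mathcal E\mathcal E^*$. Put $R=n\rho_n(K+n\rho_nI)^{-1}$. The spectral theorem gives

$$0\preceq R\preceq I,\qquad\|R\mathcal E\|^2\le n\rho_n,\qquad(I-R)^2\preceq I-R\preceq K/(n\rho_n). \tag{A.2}$$

Let $\mathbf z$ stack the vectors $Z_t(x_i)$. For any $F\in\mathcal H$,

$$\hat{\mathbf z}_t-\mathbf z=R(\mathbf x_t-\mathbf z-\mathcal EF)+R\mathcal EF-(I-R)\mathbf z.$$

Consider $n^{-1}$ times the squared norm of each term. For the first, the upper limit is almost surely at most $E|X_t-Z_t-F|^2$. This tends to zero along a suitable sequence of fields $F$, since $X_t-Z_t\in\mathcal D$. For the second, it is at most $\rho_n\|F\|_{\mathcal H}^2\to0$. It remains to show that $n^{-1}\mathbf z'(I-R)\mathbf z\to0$.

We have $\mathcal E^*\mathbf z=\sum_iu_i$, where $u_i=\kappa(\cdot,x_i)Z_t(x_i)$. These are independent, identically distributed, square-integrable elements of the separable space $\mathcal H$. They have mean zero because $E\langle u_i,F\rangle=E\{Z_t'F(X)\}=0$ for all $F\in\mathcal H$.

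The series $\sum_{i\ge2}u_i/(\sqrt i\log i)$ is an $L^2$-bounded martingale, so it converges almost surely. Kronecker's lemma gives $\|\sum_{i\le n}u_i\|=o(\sqrt n\log n)$. By (A.2),

$$n^{-1}\mathbf z'(I-R)\mathbf z\le\frac{\|\sum_iu_i\|^2}{n^2\rho_n}=o\Big\{\frac{(\log n)^2}{n\rho_n}\Big\},$$

which proves the almost sure statement.

Now let $\rho_n=1/n$. Put $\hat{\mathcal C}=\mathcal E^*\mathcal E/n$, $w_n=n^{-1/2}\sum_iu_i$ and $F_n=(n\hat{\mathcal C}+I)^{-1}w_n$. Then

$$n^{-1}\mathbf z'(I-R)\mathbf z=\langle w_n,F_n\rangle,\qquad\|F_n\|\le\|w_n\|=O_P(1),\qquad\langle F_n,\hat{\mathcal C}F_n\rangle\le\|w_n\|^2/n.$$

By the law of large numbers, $\hat{\mathcal C}$ converges in Hilbert–Schmidt norm to its mean $\mathcal C$. Hence $\langle F_n,\mathcal CF_n\rangle=o_P(1)$. Let $\Pi_j$ project onto the eigenvectors for the $j$ largest positive eigenvalues of $\mathcal C$, or onto all of them if there are fewer. Then $\|\Pi_jF_n\|=o_P(1)$ for each $j$.

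A field in the null space of $\mathcal C$ vanishes at $X$ almost surely, so $u_1$ is almost surely orthogonal to that space. Therefore $E\|(I-\Pi_j)w_n\|^2=E\|(I-\Pi_j)u_1\|^2\to0$ as $j\to\infty$. Splitting the inner product with $\Pi_j$ gives $\langle w_n,F_n\rangle=o_P(1)$. ∎

### A.3. Proofs of Theorem 1 and Corollary 1

(a) Put $\mathcal A=\mathcal S+\mathrm{Span}(b)$. The conditional law of $Y$ given $X$ depends only on $P_{\mathcal A}X$. So for any square-integrable $\theta=\theta(P_{\mathcal A}X,Y)\in\mathbb R^T$,

$$E(Z\theta)=E\{E(Z\mid P_{\mathcal A}X)\,E(\theta\mid P_{\mathcal A}X)\}\in\mathcal A.$$

For $w\in\mathcal A$, the vectors $\psi_r$, $\psi_r\psi_s'X'w$ and $J_rX'w$ all have this form. The right side of (2.3) thus lies in $\mathcal A^{m+1}$, and $\Gamma(b)$ maps $\mathcal A^{m+1}$ into itself. Being injective, it maps this space onto itself. Hence the solution lies in $\mathcal A^{m+1}$.

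(b) Induction using (a) gives $b_k\in\mathcal S$. Here $\mathcal A=\mathcal S$ at each step, so only validity for $\mathcal S$ is used.

By (C), $g_r$ and $\Gamma$ are continuous and $\mathcal O$ is open. By (3.4), (C) and the Cauchy–Schwarz inequality, replacing $\hat z_i$ by $Z(x_i)$ changes $\hat g_r$ and $\hat\Gamma$ by $o(1)$ almost surely, uniformly on compact sets. After this replacement, the summands are independent and identically distributed, continuous in $b$, and have an integrable envelope. The uniform strong law (van der Vaart (1998, Example 19.8)) applies. Consequently, almost surely, on each compact subset of $\mathcal O$ the function $\hat\delta$ is eventually defined and continuous, and it converges uniformly to $\delta$. Induction gives $\hat b_k\to b_k$.

(c) The case $d=p$ is trivial, so let $d\le p-2$ and put $N=I-P_{\mathcal S}$. Suppose $\gamma$ is a regular root with $N\gamma\ne0$. Choose a unit vector $v$ orthogonal to $\mathcal S+\mathrm{Span}(\gamma)$. For $b$ near $\gamma$, part (a) gives $N\delta(b)=\ell(b)Nb$ for a scalar $\ell(b)$, and

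$$|\ell(b)|=|N\delta(b)|/|Nb|=O(|b-\gamma|).$$

Since $v'N=v'$ and $v'\gamma=0$,

$$v'\delta(b)=\ell(b)\,v'(b-\gamma)=O(|b-\gamma|^2).$$

Thus $v'\dot\delta(\gamma)=0$, contradicting regularity.

(d) Let $H=\dot\delta(\gamma)^{-1}$. Choose a closed ball in $\mathcal O$, with center $\gamma$ and radius $r_0$, on which $|H\delta(b)-(b-\gamma)|\le|b-\gamma|/2$. Let $\epsilon_n$ be the supremum of $|H(\hat\delta-\delta)|$ on this ball. It tends to zero almost surely. Once $\epsilon_n\le r_0/2$, the continuous map $b\mapsto b-H\hat\delta(b)$ sends the ball into itself, and Brouwer's theorem provides a root. Any root $\hat\gamma$ in the ball satisfies $|\hat\gamma-\gamma|\le|\hat\gamma-\gamma|/2+\epsilon_n$.

For Corollary 1, $\sum_j\hat\gamma_j\hat\gamma_j'$ converges to a positive semidefinite matrix of rank $d_0$ with range $\mathrm{Span}(\gamma_1,\ldots,\gamma_s)$. The spectral projection for the $d_0$ leading eigenvalues is continuous at that matrix. ∎

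### A.4. Proof of Theorem 2

By Sobolev embedding, the Sobolev kernel is bounded and continuous, and convergence in its space $\mathcal H$ is uniform. Hence $\mathcal H\subseteq\mathcal D$. The space contains every $\Phi_\omega$, so it is dense in $\mathcal D$ by Section A.2. Lemma 2 and the proof of Theorem 1(b) now give convergence in probability.

Write $P=P_{\mathcal S}$ and $N=I-P$, and let them act blockwise on $(\mathbb R^p)^{m+1}$. Let $v\perp\mathcal S$. Let $\theta$ be a polynomial in $PX$ multiplied by at most two entries of $h(Y)$, and put $\bar\theta=E(\theta\mid X)$. Then $F=v\bar\theta\in\mathcal H$, and (A.2) gives

$$\Big|n^{-1}\sum_iv'\hat z_{it}\bar\theta_i\Big|=n^{-1}|\mathbf x_t'R\mathcal EF|\le n^{-1}|\mathbf x_t|\,\|F\|_{\mathcal H}=O(n^{-1/2}).$$

Given the covariates, $n^{-1}\sum_iv'\hat z_{it}(\theta_i-\bar\theta_i)$ has mean zero. Its variance is $O(n^{-1})$, because $\theta$ is bounded and $|\hat{\mathbf z}_t|\le|\mathbf x_t|$. Therefore

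$$n^{-1}\sum_iv'\hat z_{it}\theta_i=O_P(n^{-1/2}). \tag{A.3}$$

Let $\hat{\mathbf g}(b)$ be the right side of the sample system. Both $\hat{\mathbf g}(b)$ and $\hat\Gamma(b)$ are polynomials in $b$ with bounded coefficients. For $b\in\mathcal S$, the coefficients of $N\hat{\mathbf g}(b)$ and $N\hat\Gamma(b)P$ are finite linear combinations of terms (A.3).

Suppose $N\hat b_j=O_P(n^{-1/2})$. Comparing $\hat b_j$ with $P\hat b_j$ shows that $N\hat{\mathbf g}$ and $N\hat\Gamma P$, evaluated at $\hat b_j$, are $O_P(n^{-1/2})$. The matrix $\Gamma^\circ=\hat\Gamma-N\hat\Gamma P$ leaves $\mathcal S^{m+1}$ invariant. Both $\Gamma^\circ$ and $\hat\Gamma$ converge in probability to the nonsingular matrix $\Gamma(b_j)$. Hence $(\Gamma^\circ)^{-1}P\hat{\mathbf g}$ lies in $\mathcal S^{m+1}$ and differs from $\hat\Gamma^{-1}\hat{\mathbf g}$ by $O_P(n^{-1/2})$. Thus $N\hat b_{j+1}=O_P(n^{-1/2})$.

The induction starts trivially at zero. It also starts at (3.5), which is the first iterate from zero when $m=1$. ∎

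### A.5. Proof of Theorem 3

(a) For any $w$, the system with right sides $G_rw$ is solved by $\xi_r=0$ and $\delta=w$. Hence $\sum_rL_rG_r=I_p$. At $\beta$ we have $E(\psi_r\mid X)=0$ and $E(\partial\psi_r/\partial a'\mid X)=-J_r$. So $g_r(\beta)=0$ and $\dot g_r(\beta)=-G_r(\beta)$. Continuity of the $L_r$ gives $\dot\delta(\beta)=-I_p$, and $\beta$ is a regular root.

The $\hat z_i$ depend only on the covariates. Given the covariates,

$$n^{-1/2}\sum_i\{\hat z_i-Z(x_i)\}\psi_r(x_i'\beta,y_i)$$

has mean zero, and its second moment is at most a constant times the left side of (3.4). It is therefore $o_P(1)$.

The uniform convergence argument of Section A.3 also applies to the derivative of $\hat g_r$ near $\beta$. For any $\hat b\to\beta$ in probability, it follows that

$$\hat\delta(\hat b)=\sum_r\{L_r(\beta)+o_P(1)\}\hat g_r(\beta)-\{I_p+o_P(1)\}(\hat b-\beta).$$

This proves (3.6), both for a consistent root and for one step from a root-$n$ consistent estimator. The summands in (3.6) are centered and square integrable, so the central limit theorem applies. If $Z=CX$, they reduce to $(G'W^{-1}G)^{-1}G'W^{-1}g$, the influence function of the ordinary QIF.

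(b) By Lemma 1(b), $G_r=c_rI_p$ and $W_{rs}(\beta)=\Omega_{rs}I_p$. The formula $\langle M,\tilde M\rangle=\mathrm{tr}(MV\tilde M\Lambda)$ defines an inner product on symmetric matrices. Its Gram matrix $\Omega$ is positive definite, and $c_0>0$, so $\beta\in\mathcal O$. The other conditions of (a) are immediate.

Solving (2.3) gives $L_r=\alpha_rI_p$, where $\alpha=\Omega^{-1}c/(c'\Omega^{-1}c)$. With $M=\sum_r\alpha_rM_r$, the influence function is $ZM\{h(Y)-X'\beta\}$. Its mean square is

$$p\,\mathrm{tr}(MVM\Lambda)=p\,\alpha'\Omega\alpha=p/(c'\Omega^{-1}c).$$

Finally, $c_r=\langle M_r,V^{-1}\rangle$. So $c'\Omega^{-1}c$ is the squared norm of the projection of $V^{-1}$ onto the span of the $M_r$, while $\langle V^{-1},V^{-1}\rangle=\mathrm{tr}(V^{-1}\Lambda)$. The remaining assertions follow. ∎

### A.6. Proof of Theorem 4

(a) We may assume $E|U_0|^2<\infty$. Put

$$\Delta_n(f)=n^{-1/2}\sum_if(x_i)'V^{-1}y_i,\qquad\sigma_f^2=E(f'V^{-1}f).$$

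Under $P_{n,0}$, the log likelihood ratio of $P_{n,sf}$ is $s\Delta_n(f)-s^2\sigma_f^2/2+o_P(1)$.

Let $F=\sum_{l=1}^Lv_lf_l'$, where each $f_l\in\mathbb R^T$ is a square-integrable function of $N_{v_l}X$. Let $e_1,\ldots,e_p$ be the coordinate vectors. By tightness, along a subsequence, $\sqrt n\hat\gamma$ and the finitely many variables $\Delta_n(f_l)$ and $\Delta_n(X'e_j)$ converge jointly under $P_{n,0}$. Denote the limits by $U_0$ and $\Delta(\cdot)$.

For each of these functions $f$, Le Cam's third lemma (van der Vaart (1998, Theorem 6.6)) identifies the limit under $P_{n,sf}$ as the law of $U_0$ reweighted by the limiting likelihood ratio. Thus

$$\eta(sf)=E\big[U_0\exp\{s\Delta(f)-s^2\sigma_f^2/2\}\big].$$

The exponential is differentiable in $L^2$ at $s=0$, so the derivative of $\eta(sf)$ there is $E\{U_0\Delta(f)\}$. Local unbiasedness gives

$$v_l'E\{U_0\Delta(f_l)\}=0,\qquad e_j'E\{U_0\Delta(X'e_j)\}=1.$$

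Hence $U_1=\sum_je_j\Delta(X'e_j)-\sum_lv_l\Delta(f_l)$ satisfies $E(U_0'U_1)=p$. Also, $U_1$ is the normal limit of $n^{-1/2}\sum_i\{x_i-F(x_i)\}V^{-1}y_i$. By the Cauchy–Schwarz inequality,

$$p^2\le E|U_0|^2\;E\,\mathrm{tr}\{(X-F)V^{-1}(X-F)'\}.$$

The columns of $X-Z$ lie in $\mathcal D$, so $F$ can approach $X-Z$ in $L^2$. The last factor then tends to $p\,\mathrm{tr}(V^{-1}\Lambda)$, which proves (3.8).

(b) Theorem 3 with $m=1$ shows that $\tilde b$ is root-$n$ consistent. By the same theorem, $\tilde b+\hat\delta(\tilde b)$ has influence function $ZM\varepsilon$, where $M=V^{-1}/\mathrm{tr}(V^{-1}\Lambda)$, and it attains (3.8). By Le Cam's third lemma, its limit under $P_{n,f}$ is normal with mean $E(ZMf)$. This lies in $\mathcal A$ when $f$ is a function of $P_{\mathcal A}X$, by Lemma 1(a). It equals $b$ when $f=X'b$, by Lemma 1(b).

(c) If $\Lambda=0$, the bound is infinite, and Lemma 1(d) shows that (L1) fails for some subspace. Otherwise put

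$$\mathcal I=E(XV^{-1}X'),\qquad H_1=\mathcal I^{-1}X,\qquad H_2=Z/\mathrm{tr}(V^{-1}\Lambda),$$

and use the inner product $\langle H,\tilde H\rangle=E\,\mathrm{tr}(HV^{-1}\tilde H')$. Lemma 1(b) gives $E(H_2V^{-1}X')=I_p$. So $\langle H_2,H_1\rangle=\mathrm{tr}(\mathcal I^{-1})=\|H_1\|^2$, and

$$p/\mathrm{tr}(V^{-1}\Lambda)-\mathrm{tr}(\mathcal I^{-1})=\|H_2-H_1\|^2\ge0.$$

If equality holds, $\mathcal I^{-1}X$ is valid for every subspace. For any basis matrix $B$, we then have $E(X\mid B'X)=\mathcal IB\,\Psi$ for some random matrix $\Psi$. Multiplying by $B'$ gives $\Psi=(B'\mathcal IB)^{-1}B'X$, which is (L1).

Conversely, if (L1) holds for all subspaces, Lemma 1(d) gives $H_2=CX$ for a constant $C$. The identity $E(H_2V^{-1}X')=I_p$ forces $C=\mathcal I^{-1}$, so $H_2=H_1$. ∎

## References

Babichev, D. and Bach, F. (2018). Slice inverse regression with score functions. *Electron. J. Statist.* **12**, 1507-1543.

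Bi, X. and Qu, A. (2015). Sufficient dimension reduction for longitudinal data. *Statist. Sinica* **25**, 787-807.

Cook, R. D. (1998). *Regression Graphics.* Wiley, New York.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* **30**, 455-474.

Cook, R. D. and Nachtsheim, C. J. (1994). Reweighting to achieve elliptically contoured covariates in regression. *J. Amer. Statist. Assoc.* **89**, 592-599.

Eaton, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20**, 272-276.

Fukumizu, K., Bach, F. R. and Jordan, M. I. (2009). Kernel dimension reduction in regression. *Ann. Statist.* **37**, 1871-1905.

Hall, P. and Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21**, 867-889.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206-3227.

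Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* **37**, 1272-1298.

Li, K. C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009-1052.

Li, L. and Yin, X. (2009). Longitudinal data analysis using sufficient dimension reduction method. *Comput. Statist. Data Anal.* **53**, 4106-4115.

Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* **107**, 168-179.

Narcowich, F. J. and Ward, J. D. (1994). Generalized Hermite interpolation via matrix-valued conditionally positive definite functions. *Math. Comp.* **63**, 661-687.

Newey, W. K. and Stoker, T. M. (1993). Efficiency of weighted average derivative estimators and index models. *Econometrica* **61**, 1199-1223.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* **87**, 823-836.

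Ruud, P. A. (1986). Consistent estimation of limited dependent variable models despite misspecification of distribution. *J. Econometrics* **32**, 157-187.

Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565-591.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* **54**, 1461-1481.

Tian, Y. (2026). Sufficient dimension reduction via generalized Stein's lemma. arXiv:2608.15121.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.

Xia, Y., Tong, H., Li, W. K. and Zhu, L. X. (2002). An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. Ser. B* **64**, 363-410.

Xu, K., Guo, W., Xiong, M., Zhu, L. and Jin, L. (2016). An estimating equation approach to dimension reduction for longitudinal data. *Biometrika* **103**, 189-203.

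Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.
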